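# Lower bounds for proximal methods for η-monotone equilibrium problems, with matching methods for linear kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone equilibrium problems in Hilbert spaces whose resolvents, assumed to exist, are formed with a skew, δ-strongly monotone and τ-Lipschitz kernel η, where δ < τ. Let $p=\pi/(2\arcsin(\delta/\tau))$. For the mixed problem with the term $(x-z)/\sigma$ in infinite dimension, every deterministic method that calls the resolvent with steps $\rho_1,\dots,\rho_n$ has worst-case error at least $\frac p2\prod_k|\sigma^p-\rho_k^p|/(\sigma^p+\rho_k^p)$ times the initial residual. For linear kernels accessed only through the resolvent, an explicit method attains this bound within a factor of 6. In the same setting, the optimal residual without the strongly monotone term has order $(\sum_k\rho_k^p)^{-1/p}$. For nonlinear kernels and any constant step $\rho<\sigma$, we obtain a linearly convergent method whose complexity exponent is at most $\sqrt2\,p$.

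*MSC:* 47H05; 47J25; 49J40; 65K15

*Keywords:* Mixed equilibrium problem; Maximal η-monotone mapping; Yosida approximation; Proximal method; Lower complexity bound

## 1. Introduction

Equilibrium problems [3] give a common form to variational inequalities, saddle point problems and convex minimization, and resolvents are a basic tool for solving them [16]. Huang, Lan and Cho [9] replaced the difference $y-x$ in the resolvent by a skew, δ-strongly monotone and τ-Lipschitz kernel $\eta(y,x)$; see also [8,11]. Their results rest on a contraction estimate that restricts the step ρ. For the simplest strongly monotone term, $S(x)=(x-z)/\sigma$, their contraction factor is $(\tau/\delta)|1-\rho/\sigma|$. If δ < τ, this gives nothing for small steps, and nothing when $S$ is absent.

Much more is known for $\eta(y,x)=y-x$. Brézis and Lions [4] treated variable steps. Kim [12] and Lieder [13] obtained a residual of order $1/n$ after $n$ equal steps, and Park and Ryu [19] proved exactly matching lower bounds. The proximal point theory also extends to some non-monotone mappings [2,5]. For η-monotone mappings, however, the proximal point iteration can diverge exponentially whenever δ < τ (Example 2.1). We know of no earlier sharp rate for this class.

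In this paper we show how far the factor of [9] can be improved by a deterministic method that uses the resolvent. The answer is governed by
$$p=\frac{\pi}{2\arcsin(\delta/\tau)}.$$
In infinite dimension, no such method has a worst-case asymptotic factor per call below $|\sigma^p-\rho^p|/(\sigma^p+\rho^p)$, even for linear kernels. With nonlinear kernels this remains true if the method may also evaluate η. Conversely, one method attains this factor for every linear kernel and every monotone bifunction whose resolvents exist. Thus the cost of a small step grows like $(\sigma/\rho)^2$ when $\tau/\delta=\sqrt2$, and like $(\sigma/\rho)^3$ when $\tau/\delta=2$. For linear kernels and without the term $S$, the worst-case residual can be driven to zero exactly when $\sum\rho_k^p=\infty$. For nonlinear kernels and constant steps, we locate the optimal exponent between $p$ and $\sqrt2\,p$.

Several ideas come from elsewhere. The lower bound combines Nemirovsky's resisting oracle [17] with conformal mapping, whose role in linear iterations is classical [1,7,18]. The method for linear kernels uses the triangular model of Livšic (see [6]) and a quantitative form of Kato's sector theorem for fractional powers [10]. The method for nonlinear kernels uses fractional convolution weights as in [14], multipliers of Zames–Falb type [20], and the homotopy argument of [15].

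## 2. Preliminaries

Let $E$ be a real Hilbert space and fix $0<\delta<\tau$. Put
$$\kappa=\frac\tau\delta,\qquad \varphi=\arcsin\frac1\kappa,\qquad \theta=\frac\pi2-\varphi,\qquad \alpha=\frac{2\varphi}\pi,\qquad p=\frac1\alpha .$$
Since $2\varphi/\pi\le\sin\varphi\le\varphi$, we have $\kappa\le p\le\pi\kappa/2$. All complex powers are principal.

**Definition 2.1.** A *kernel* is a mapping $\eta:E\times E\to E$ such that, for all $x,y\in E$,
$$\eta(x,y)=-\eta(y,x),\qquad \langle x-y,\eta(x,y)\rangle\ge\delta\|x-y\|^2,\qquad \|\eta(x,y)\|\le\tau\|x-y\|.$$
It is *linear* if $\eta(x,y)=A(x-y)$ for a linear operator $A$.

**Definition 2.2** ([8]). A mapping $M:E\to2^E$, identified with its graph, is *maximal η-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$ for all $(x,u),(y,v)\in M$ and $I+\rho M$ is onto for every $\rho>0$. Its resolvent is $J_\rho=(I+\rho M)^{-1}$.

Let $K\subset E$ be closed and convex, and let $F:K\times K\to\mathbb R$ satisfy $F(x,y)+F(y,x)\le0$. The resolvent of [9] sends $z$ to the point $x\in K$ with
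$$\rho F(x,y)+\langle x-z,\eta(y,x)\rangle\ge0,\qquad\forall y\in K.$$
We assume that this point exists for all ρ and $z$. It is then $J_\rho(z)$ for the maximal η-monotone mapping
$$M(x)=\{u:\ F(x,y)\ge\langle u,\eta(y,x)\rangle\ \ \forall y\in K\},\qquad x\in K.$$
Conversely, a single-valued maximal η-monotone $M:E\to E$ arises in this way from $K=E$ and $F(x,y)=\langle Mx,\eta(y,x)\rangle$. We therefore work with $M$ and consider two problems.

(1) Given $z\in E$ and $\sigma>0$, find $x^*$ such that
$$0\in\sigma^{-1}(x^*-z)+M(x^*).\tag{2.1}$$
This is the problem of [9] with $g=I$ and $N(u,S(x))=(x-z)/\sigma$. Its solution is $x^*=J_\sigma(z)$. The *residual* of a pair $(x,u)\in M$ is $\|x+\sigma u-z\|$.

(2) Find $x^\circ$ such that
$$0\in M(x^\circ),\tag{2.2}$$
that is, $F(x^\circ,y)\ge0$ for all $y\in K$. Here the residual of $(x,u)\in M$ is $\|u\|$.

**Definition 2.3.** A *proximal method* is a deterministic procedure that makes a bounded number of calls and then returns a point $\hat x\in E$. At the $k$th call it chooses $\rho_k>0$ and $z_k\in E$ and receives $x_k=J_{\rho_k}(z_k)$. Its choices and output are arbitrary functions of the earlier answers, of δ and τ, of its starting data, and, for (2.1), of $z$ and σ.

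Each call also gives the Yosida approximation $u_k=(z_k-x_k)/\rho_k\in M(x_k)$. The definition covers the usual schemes of Mann, Ishikawa, Halpern, inertial and hybrid type built from resolvents. For steps $\rho_1,\dots,\rho_n$ we write
$$B=\prod_{k=1}^n\frac{|\sigma^p-\rho_k^p|}{\sigma^p+\rho_k^p}.$$
Replacing $M$ by $\sigma M$ and $\rho_k$ by $\rho_k/\sigma$ reduces (2.1) to the case $\sigma=1$.

**Example 2.1.** Let $E=\mathbb C$, $\eta(x,y)=\tau e^{i\theta}(x-y)$ and $Mx=\rho^{-1}ie^{i\theta}(\sin\theta)x$. Then $M$ is maximal η-monotone and $J_\rho=\kappa e^{-i\theta}I$. The proximal point iterates grow like $\kappa^n$.

We need three lemmas.

**Lemma 2.1.** *Let $M$ be maximal η-monotone, $(x,u),(y,v)\in M$ and $\rho>0$. Then*
$$\langle u-v,x-y\rangle\ge-\cos\varphi\,\|u-v\|\,\|x-y\|,\tag{2.3}$$
$$\max\{\|x-y\|,\rho\|u-v\|\}\le\kappa\|x-y+\rho(u-v)\|.\tag{2.4}$$

**Proof.** Expanding the square gives $\|x-y-\delta\tau^{-2}\eta(x,y)\|\le\cos\varphi\,\|x-y\|$. Together with η-monotonicity, this yields (2.3). Then (2.4) follows from $s^2+t^2-2st\cos\varphi\ge\sin^2\varphi\,\max\{s^2,t^2\}$. □

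For $\varepsilon>0$, let ν be the probability measure on $(0,\infty)$ given by
$$d\nu(t)=C_\varepsilon\, e^{-2\varepsilon\sqrt t\cos(\varphi/2)}\,\frac2\pi\,\frac{d(t^p)}{1+t^{2p}}.$$
The normalizing constant satisfies $C_\varepsilon\ge1$, and all moments of ν are finite. Put $\lambda(t)=ie^{i\theta}t$.

**Lemma 2.2.** *Let $\sigma=1$ and $f(\lambda)=Q(\lambda)/\prod_{k=1}^n(1+\rho_k\lambda)$, where $Q$ is a real polynomial of any degree. Then*
$$\big\|(1+\lambda)^{-1}-f(\lambda)\big\|_{L^2(\nu)}\ge e^{-\varepsilon}\,\frac p2\,B.$$

**Proof.** We may assume that no $\rho_k$ equals 1. For $\operatorname{Re}\xi>0$, define
$$\Psi(\xi)=\Big[\frac1{1-\xi^\alpha}-f(-\xi^\alpha)\Big]\,\frac{1-\xi}{1+\xi}\,\prod_{k=1}^n\frac{1-\rho_k^p\xi}{1+\rho_k^p\xi}\;e^{-\varepsilon\xi^{\alpha/2}}.$$
The rational factors cancel the poles of the bracket, with multiplicity. Hence Ψ is holomorphic, and it is bounded and continuous on the closed half-plane. Moreover, $|\Psi(1)|=e^{-\varepsilon}pB/2$ and $\Psi(\bar\xi)=\overline{\Psi(\xi)}$. The Poisson formula and Jensen's inequality give
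$$|\Psi(1)|^2\le\frac2\pi\int_0^\infty|\Psi(-iy)|^2\frac{dy}{1+y^2}.$$
At $\xi=-it^p$ we have $-\xi^\alpha=\lambda(t)$, and the rational factors have modulus one. So the right-hand side equals $C_\varepsilon^{-1}\|(1+\lambda)^{-1}-f(\lambda)\|^2_{L^2(\nu)}$. □

Next, let $w_1,\dots,w_n$ be positive numbers different from 1, and let $d=(\sqrt{w_1},\dots,\sqrt{w_n})^T$. Let $V$ be the lower triangular matrix with $V_{kk}=w_k$ and $V_{kj}=2d_kd_j$ for $j<k$. Thus
$$V+V^T=2dd^T.\tag{2.5}$$
With $g(\xi)=(\xi^\alpha-1)/(\xi-1)$, define
$$L=V^\alpha,\quad G=g(V),\quad b=(I+V)^{-1}d,\quad m=b^TGd,\quad \Theta(t)=\prod_{k=1}^n\frac{t-w_k}{t+w_k}.\tag{2.6}$$
The matrices $L$ and $G$ are real and lower triangular, and $L_{kk}=w_k^\alpha$. Real matrices and row vectors act on $E^n$ in the natural way.

**Lemma 2.3.** (i) *All $b_k$ are nonzero, $b^T(I-L)=\Theta(1)d^TG$, and $m\ge\alpha(1-|\Theta(1)|)/2>0$.*

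(ii) *If $A(x-y)$ is a linear kernel, then for all $v\in E^n$,*
$$\sum_{k,j}L_{kj}\langle v_k,Av_j\rangle\ge\tau\kappa\max\{\|d^TGv\|^2,\ \|d^TG^Tv\|^2\}.$$

**Proof.** Put $c_\alpha=\sin(\alpha\pi)/\pi$. We use the standard formula
$$\xi^\alpha=c_\alpha\int_0^\infty t^\alpha\Big(\frac1t-\frac1{t+\xi}\Big)dt,\qquad\xi\notin(-\infty,0].\tag{2.7}$$
Apply it at ξ and 1, and then at $-i\xi$ and $-i$. For $\operatorname{Re}\xi>0$ this gives
$$g(\xi)=c_\alpha\int_0^\infty\frac{t^\alpha\,dt}{(t+1)(t+\xi)}=e^{-i\theta}c_\alpha\int_0^\infty\frac{t^\alpha\,dt}{(t-i)(t-i\xi)}.\tag{2.8}$$
These formulas also hold for matrices whose spectra lie in the stated regions.

(i) By (2.5), $tI+V-2dd^T=tI-V^T$. Taking determinants, we get
$$1-2d^T(tI+V)^{-1}d=\Theta(t).\tag{2.9}$$
Applied at $t=1$ to the leading block of order $k-1$, this shows that
$$(1+w_k)b_k=d_k\Big(1-2\sum_{j<k}d_jb_j\Big)=d_k\prod_{j<k}\frac{1-w_j}{1+w_j}\ne0.$$
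Also $(I-V^T)b=(I+V-2dd^T)b=\Theta(1)d$. Since $I-L=(I-V)G$, the stated identity follows.

Furthermore, $b^T(tI+V)=(t+1)b^T-\Theta(1)d^T$. Combining this with (2.9), we obtain
$$b^T(tI+V)^{-1}d=\frac{1-\Theta(1)\Theta(t)}{2(t+1)}\ge\frac{1-|\Theta(1)|}{2(t+1)},\qquad t>0.$$
The first formula in (2.8) and $g(1)=\alpha$ give the bound on $m$.

(ii) Let $H_\pm$ be the Hermitian part of $e^{\pm i\theta}L$, and put $X_t=tI-iV$. By (2.5),
$$\frac{X_t^{-1}-(X_t^{-1})^*}{2i}=(X_t^{-1})^*dd^TX_t^{-1}.$$
Since $e^{i\theta}L=i(-iV)^\alpha$, formula (2.7) yields
$$\zeta^*H_+\zeta=c_\alpha\int_0^\infty t^\alpha|d^TX_t^{-1}\zeta|^2\,dt,\qquad\zeta\in\mathbb C^n.$$
We have $c_\alpha\int_0^\infty t^\alpha(1+t^2)^{-1}dt=\sin\varphi=1/\kappa$. The second formula in (2.8) and the Cauchy–Schwarz inequality therefore give $\zeta^*H_+\zeta\ge\kappa|d^TG\zeta|^2$.

Complex conjugation gives the same bound for $H_-$. The argument also applies to $V^T$, which interchanges $H_+$ and $H_-$ and replaces $G$ by $G^T$. Hence
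$$H_\pm\ge\kappa\,aa^T\qquad\text{for both }a=G^Td\text{ and }a=Gd.$$

On the complexification of $E$, write $A=A_1+iA_2$ with $A_1,A_2$ self-adjoint. Every point in the numerical range of $A$ has real part at least δ and modulus at most τ, so its argument lies in $[-\theta,\theta]$. Consequently,
$$P_\pm=\frac12\Big(\frac{A_1}{\cos\theta}\pm\frac{A_2}{\sin\theta}\Big)\ge0,\qquad A=e^{i\theta}P_++e^{-i\theta}P_-,\qquad P_++P_-\ge\tau I.$$
The Hermitian part of $L\otimes A$ is thus
$$H_+\otimes P_++H_-\otimes P_-\ge\tau\kappa\,aa^T\otimes I$$
for both choices of $a$. Evaluating at $v$ proves (ii). □

## 3. Lower bounds

The mappings constructed in this section are single-valued, so we can give the method more information. We allow it any bounded number of evaluations of $M$. These are not counted in $B$.

**Theorem 3.1.** *Let $\dim E=\infty$, $\sigma>0$, $z\ne0$ and $0<c<1/2$. Consider a proximal method for (2.1), started from the pair $(0,0)$, which may also evaluate $M$.*

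(i) *There are a linear kernel η and a bounded linear maximal η-monotone mapping $M$ such that*
$$\|\hat x-x^*\|\ge c\,p\,B\,\|z\|,\tag{3.1}$$
*where $B$ is formed with the steps that the method uses on this problem.*

(ii) *If the method may also make a bounded number of evaluations of η and of $F(x,y)=\langle Mx,\eta(y,x)\rangle$, the same conclusion holds with a continuous kernel in place of a linear one.*

**Proof.** (i) By scaling, assume $\sigma=\|z\|=1$. Choose $\varepsilon>0$ with $e^{-\varepsilon}\ge2c$, and regard the complex space $L^2(\nu)$ as a real Hilbert space.

We first answer the queries and then construct a problem that fits the answers. We maintain a finite-dimensional real subspace $\mathcal R\subset L^2(\nu)$, a linear isometry $U:\mathcal R\to E$, and a finite-dimensional subspace $Z\subset E$ orthogonal to $U\mathcal R$. Initially $\mathcal R=\mathbb R1$, $U1=z$ and $Z=\{0\}$.

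Whenever the method submits a vector $h$, we add to $Z$ the component of $h$ orthogonal to $U\mathcal R\oplus Z$. Then $h=Uf+h'$ with $f\in\mathcal R$ and $h'\in Z$.

- If $J_\rho(h)$ is requested, put $f_1=f/(1+\rho\lambda)$ and $h_1=h'/(1+\rho)$.
- If $Mh$ is requested, put $f_1=\lambda f$ and $h_1=h'$.

In either case, add $f_1$ to $\mathcal R$, extend $U$ isometrically with its range orthogonal to $Z$, and answer $Uf_1+h_1$. The extension exists because $\dim E=\infty$.

By induction, every element of $\mathcal R$ has the form in Lemma 2.2. Decompose the output in the same way, as $\hat x=U\hat f+\hat h$ with $\hat f\in\mathcal R$ and $\hat h\in Z$.

Now let $D$ be the complex span of $\mathcal R$ and $(1+\lambda)^{-1}$, and let $W=D+tD$. Let $H$ be the compression to $W$ of multiplication by $t$. Since ν has all moments, $H$ is a well-defined positive definite Hermitian operator on the finite-dimensional space $W$. It satisfies $Hf=tf$ for $f\in D$. Extend $U$ to a real linear isometry $W\to E$ with $UW\perp Z$, and define
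$$M=U(ie^{i\theta}H)U^{-1},\quad A=U(\tau e^{i\theta})U^{-1}\quad\text{on }UW,$$
$$M=I,\quad A=\delta I\quad\text{on }(UW)^\perp.$$
Then $\|A\|=\tau$ and $\langle Ah,h\rangle=\delta\|h\|^2$. For $h=Uf+h'$ with $f\in W$ and $h'\perp UW$,
$$\langle Mh,Ah\rangle=\tau\operatorname{Re}\langle iHf,f\rangle+\delta\|h'\|^2=\delta\|h'\|^2\ge0.$$
Every $I+\rho M$ is invertible, so $M$ is maximal η-monotone for $\eta(x,y)=A(x-y)$.

Since $MUf=U(\lambda f)$ for $f\in D$, all our answers are correct for $M$. The method therefore returns $\hat x$ on this problem. As $x^*=U(1+\lambda)^{-1}$, Lemma 2.2 gives
$$\|\hat x-x^*\|\ge\|\hat f-(1+\lambda)^{-1}\|_{L^2(\nu)}\ge cpB.$$

(ii) For $h,v\in E$, let $P_v$ be the orthogonal projection onto $v^\perp$, and set
$$\Phi(h,v)=\begin{cases}\delta\|h\|^2\,P_vh/\|P_vh\|^2&\text{if }\langle v,h\rangle<0\text{ and }P_vh\neq0,\\ \delta h&\text{otherwise.}\end{cases}$$
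Answer the additional queries according to the rule $\tilde\eta(x,y)=\Phi(x-y,M(x-y))$. Each such query costs at most two evaluations of $M$. We thus obtain a method covered by (i). Let $M$ be the operator constructed for it.

If $\langle Mh,h\rangle<0$, then (2.3) gives $\|P_{Mh}h\|\ge\|h\|/\kappa$. Hence, for every $h$,
$$\langle\Phi(h,Mh),h\rangle=\delta\|h\|^2,\qquad\|\Phi(h,Mh)\|\le\tau\|h\|,\qquad\langle Mh,\Phi(h,Mh)\rangle\ge0.$$
The map $h\mapsto\Phi(h,Mh)$ is odd. It is continuous because $M$ is injective and the two formulas agree when $\langle Mh,h\rangle=0$. So $\tilde\eta$ is a continuous kernel, $M$ is maximal $\tilde\eta$-monotone, and (3.1) holds. □

Theorem 3.1 yields a lower bound for problem (2.2).

**Theorem 3.2.** *Let $\dim E=\infty$ and $R,\Delta>0$. Consider a proximal method for (2.2), started from $x_0=0$, whose steps always satisfy $\sum_k\rho_k^p\le\Delta$. There are a linear kernel and a continuous affine maximal η-monotone mapping $M'$, with a zero of norm at most $R$, such that*
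$$\|M'(\hat x)\|\ge\frac{R}{15\,\kappa\,\Delta^{1/p}}.$$
*If the method may also evaluate the mapping, the bifunction and the kernel, the same holds with a continuous kernel.*

**Proof.** Put $\sigma=\Delta^{1/p}$, fix $z$ with $\|z\|=R/\kappa$, and let $M'(x)=Mx+(x-z)/\sigma$. This mapping is η-monotone whenever $M$ is, and
$$(I+\rho M')^{-1}(y)=J_{\rho'}\Big(\frac{\sigma y+\rho z}{\sigma+\rho}\Big),\qquad\rho'=\frac{\rho\sigma}{\rho+\sigma}.$$
The given method, applied to $M'$, is therefore a method for (2.1) with steps $\rho_k'$. For these steps,
$$B^{-1}=\prod_k\Big(1+\frac{2\rho_k^p}{(\rho_k+\sigma)^p-\rho_k^p}\Big)\le\exp\Big(2\sum_k\frac{\rho_k^p}{\sigma^p}\Big)\le e^2.$$
Take $M$ from Theorem 3.1 with $c=e^2/15<1/2$. The zero of $M'$ is $x^*$, and $\|x^*\|\le\kappa\|z\|=R$ by (2.4). By (2.4), (3.1) and $p\ge\kappa$,
$$\|M'(\hat x)\|=\frac{\|\hat x+\sigma M\hat x-z\|}{\sigma}\ge\frac{\|\hat x-x^*\|}{\kappa\sigma}\ge\frac{pR}{15\kappa^2\sigma}\ge\frac R{15\kappa\sigma}.\qquad\square$$

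## 4. Convergence analysis

In this section $E$ has any dimension, and $M$ may be nonlinear and set-valued. We first show that the bounds of Section 3 are sharp up to constant factors for linear kernels. The methods use only κ and not the operator $A$.

**Theorem 4.1.** *Let η be a linear kernel and $M$ be maximal η-monotone. Let $(x_0,u_0)\in M$ have residual $r_0$ for (2.1). For any prescribed steps $\rho_1,\dots,\rho_n$, the proximal method below returns a pair $(x,u)\in M$ with*
$$\|x+\sigma u-z\|\le5Br_0,\qquad\|x-x^*\|\le3pBr_0.$$

**Proof.** Assume $\sigma=1$. If some $\rho_k=1$, that call solves the problem exactly. Otherwise use (2.6) with $w_k=\rho_k^p$, so that $L_{kk}=\rho_k$ and $|\Theta(1)|=B$. Put $r=z-x_0-u_0$ and $f=Gd/m$. For $k=1,\dots,n$, compute
$$z_k=x_{k-1}+\rho_ku_{k-1}+b_k\Big(f_kr-\sum_{j<k}L_{kj}v_j\Big),$$
$$x_k=J_{\rho_k}(z_k),\qquad u_k=\frac{z_k-x_k}{\rho_k},\qquad v_k=\frac{u_k-u_{k-1}}{b_k}.$$
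Return whichever of $(x_0,u_0)$ and $(x_n,u_n)$ has the smaller residual.

With $y_k=(x_k-x_{k-1})/b_k$, the recursion reads
$$y_k+(Lv)_k=f_kr.\tag{4.1}$$
Since $b^Tf=1$, telescoping and Lemma 2.3(i) give
$$x_n+u_n-z=b^T(y+v)-r=b^T(I-L)v=\Theta(1)\,d^TGv.\tag{4.2}$$

Let $Y=\max\{\|d^TGv\|,\|d^TG^Tv\|\}$. By η-monotonicity, $\langle v_k,Ay_k\rangle\ge0$ for every $k$. It follows from (4.1) and Lemma 2.3(ii) that
$$\tau\kappa Y^2\le\sum_{k,j}L_{kj}\langle v_k,Av_j\rangle\le\frac1m\langle d^TG^Tv,Ar\rangle\le\frac{\tau Yr_0}m.$$
Thus $Y\le r_0/(\kappa m)$. By (4.2) and the bound on $m$,
$$\|x_n+u_n-z\|\le\frac{2p}\kappa\,\frac B{1-B}\,r_0.$$
If $B\le1/3$, this is at most $(3p/\kappa)Br_0$. If $B>1/3$, then $r_0$ itself is at most $(3p/\kappa)Br_0$. The two assertions now follow from $3p/\kappa\le3\pi/2<5$ and (2.4). □

Restarting this method with increasing σ handles problem (2.2).

**Theorem 4.2.** *Let η and $M$ be as in Theorem 4.1, and suppose that $M$ has a zero $x^\circ$ with $\|x_0-x^\circ\|\le R$. For any prescribed steps $\rho_1,\dots,\rho_n$, there is a proximal method, independent of $M$, η and $R$, that returns $(x,u)\in M$ with*
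$$\|u\|\le10\,\kappa R\,\Big(\sum_{k=1}^n\rho_k^p\Big)^{-1/p}.$$

**Proof.** Put $\Delta=\sum_k\rho_k^p$. We show by induction on $n$ that one can produce $(x,u)\in M$ and σ with
$$\sigma^p\ge\Delta/5,\qquad\|x+\sigma u-x_0\|\le R.\tag{4.3}$$
This suffices, because (2.4) then gives
$$\sigma\|u\|\le\kappa\|x+\sigma u-x^\circ\|\le2\kappa R.\tag{4.4}$$

If some $\rho_k^p\ge\Delta/5$, take $\sigma=\rho_k$ and call $J_{\rho_k}(x_0)$. This covers $n=1$.

Otherwise, let $j$ be the least index with $\sum_{k\le j}\rho_k^p\ge\Delta/2$. This sum is less than $7\Delta/10$, so $j<n$. By induction, the first $j$ calls give $(x',u')\in M$ and $\sigma_1$ with $\sigma_1^p\ge\Delta/10$ and $\|x'+\sigma_1u'-x_0\|\le R$. If $\sigma_1^p\ge\Delta/5$, we are done.

If not, put $\sigma=(\Delta/5)^\alpha$. Then $1<\sigma/\sigma_1\le2^\alpha\le1+\alpha$. Applying (4.4) to $(x',u')$ and $\sigma_1$, we get
$$\|x'+\sigma u'-x_0\|\le R+2\alpha\kappa R\le3R.$$
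The numbers $w_k=\rho_k^p/\sigma^p$, $k>j$, lie in $(0,1)$ and have sum greater than $3/2$. Hence $\prod_{k>j}(1-w_k)/(1+w_k)\le e^{-3}$. Theorem 4.1, with $z=x_0$, starting pair $(x',u')$ and the remaining steps, gives a residual at most $15e^{-3}R\le R$. This proves (4.3). □

We now drop the linearity of η. Define ψ, β and $q$ by
$$\cos^2\psi=\cos\varphi,\quad0<\psi<\frac\pi2,\qquad\beta=\frac{2\psi}\pi,\qquad q=\frac1\beta.$$
Clearly $\psi<\varphi$. The function $t\mapsto\ln\cos\sqrt t$ is concave and vanishes at 0, so $\cos^2(\varphi/\sqrt2)\ge\cos\varphi$. Therefore
$$p<q\le\sqrt2\,p.$$
Also $q\to1$ as $\kappa\to1$.

**Theorem 4.3.** *Let η be any kernel, $M$ be maximal η-monotone and $0<\rho<\sigma$. Put $w=(\rho/\sigma)^q$, and define $l_j$ by $\sum_{j\ge0}l_j\zeta^j=\rho(1-(1-w)\zeta)^{-\beta}$. Given $x_0\in E$, put $\bar u=(z-x_0)/\sigma$ and, for $k\ge1$,*
$$z_k=x_0+\rho\bar u-\sum_{j=1}^{k-1}l_{k-j}(u_j-\bar u),\qquad x_k=J_\rho(z_k),\qquad u_k=\frac{z_k-x_k}\rho.$$
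*Then, with $u^*=(z-x^*)/\sigma$,*
$$\max\{\|x_k-x^*\|,\ \rho\|u_k-u^*\|\}\le4q\,w^{-2}(1-w)^{k/2}\|x_0-x^*\|.$$

**Proof.** Put $a=\sqrt{1-w}$. All sequences below are $E$-valued, indexed by $\mathbb Z$, and zero for $k\le0$. Their norms are $\ell^2$ norms. For $0\le s\le a$, let $\Lambda_s$ be convolution with the Taylor coefficients of $(1-s\zeta)^{-\beta}$. Call a pair of sequences $(X,U)$ *admissible* if
$$(x^*+a^kX_k,\ u^*+\rho^{-1}a^kU_k)\in M\qquad\text{for all }k.$$

*Step 1.* We show that every square summable admissible pair satisfies
$$\max\{\|X\|,\|U\|\}\le C\|X+\Lambda_sU\|,\qquad C=4qw^{-3/2}.\tag{4.5}$$

For $\gamma>0$, a geometric series in $\zeta+\zeta^{-1}$ gives
$$\frac\gamma{\gamma+(1-s\zeta)(1-s/\zeta)}=\sum_{h\in\mathbb Z}\mu_h\zeta^h,\qquad\mu_h=\mu_{-h}\ge0.$$
The series converges on the unit circle. Since $(1-sa)(1-s/a)\ge0$, it also converges at $\zeta=a$, with sum $\bar\mu\le1$.

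Write $\omega(\zeta)=|1-s\zeta|$ and $\hat X(\zeta)=\sum_kX_k\zeta^k$. Using normalized measure on the circle, define
$$\mathcal E_\gamma(U,X)=\int\frac{\omega^2}{\gamma+\omega^2}\operatorname{Re}\langle\hat U,\hat X\rangle.$$
By Parseval's identity, this equals $\sum_k\langle U_k,X_k\rangle-\sum_{k,j}\mu_{k-j}\langle U_k,X_j\rangle$. Rearranging these absolutely convergent sums gives
$$\mathcal E_\gamma(U,X)=(1-\bar\mu)\sum_k\langle U_k,X_k\rangle+\frac12\sum_{k,j}\frac{\mu_{k-j}}{a^{k+j}}\langle a^kU_k-a^jU_j,\ a^kX_k-a^jX_j\rangle.$$
All the weights are nonnegative, and (2.3) applies to each inner product. By the Cauchy–Schwarz inequality,
$$\mathcal E_\gamma(U,X)\ge-\cos\varphi\;\mathcal E_\gamma(U,U)^{1/2}\,\mathcal E_\gamma(X,X)^{1/2}.$$

Multiply by $\gamma^{-1/2}=\gamma^{-(1+\beta)/4}\gamma^{-(1-\beta)/4}$, integrate over γ, and apply the Cauchy–Schwarz inequality again. The integrals are evaluated by
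$$\int_0^\infty\gamma^{t-1}\frac{\omega^2}{\gamma+\omega^2}\,d\gamma=\frac{\pi\omega^{2t}}{\sin\pi t},\qquad t=\frac12,\ \frac{1-\beta}2,\ \frac{1+\beta}2.$$
For $P=\omega^{(1-\beta)/2}\hat U$ and $Q=\omega^{(1+\beta)/2}\hat X$, we obtain
$$\operatorname{Re}\langle P,Q\rangle_{L^2}\ge-\frac{\cos\varphi}{\cos\psi}\|P\|\|Q\|=-\cos\psi\,\|P\|\|Q\|.$$

On the circle, $(1-s\zeta)^{-\beta}=\omega^{-\beta}e^{i\chi(\zeta)}$ with $|\chi|\le\beta\arcsin a=\psi-\varepsilon$, where $\varepsilon=\beta\arccos a$. Regard $L^2$ as a real Hilbert space, and suppose $P,Q\neq0$. The angle between $Q$ and $P$ is at most $\pi-\psi$, and the angle between $P$ and $e^{i\chi}P$ is at most $\psi-\varepsilon$. So the angle between $Q$ and $e^{i\chi}P$ is at most $\pi-\varepsilon$, and
$$\sin\varepsilon\,\max\{\|P\|,\|Q\|\}\le\|Q+e^{i\chi}P\|=\big\|\omega^{(1+\beta)/2}\,\widehat{(X+\Lambda_sU)}\big\|.$$
This inequality is trivial if $P$ or $Q$ vanishes. Now (4.5) follows from $\sin\varepsilon\ge\beta\sqrt w$ and $w/2\le\omega\le2$.

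*Step 2.* For every sequence $f$, the equation $X+\Lambda_sU=f$ has exactly one admissible solution, computed recursively with $J_\rho$. Its first $n$ terms depend only on the first $n$ terms of $f$. Call $s$ *good* if this solution is square summable for every $f\in\ell^2$. By (2.4), $s=0$ is good.

Suppose that $s$ is good and that $s'\in[0,a]$ satisfies $C\|\Lambda_s-\Lambda_{s'}\|\le1/2$. Let $(X,U)$ be the solution for $s'$ and $f\in\ell^2$, and let $\Pi_n$ denote truncation after index $n$. Up to index $n$, the pair $(X,U)$ agrees with the solution for $s$ and the right-hand side $\Pi_nf+\Pi_n(\Lambda_s-\Lambda_{s'})\Pi_nU$. By (4.5),
$$\max\{\|\Pi_nX\|,\|\Pi_nU\|\}\le C\|f\|+\tfrac12\|\Pi_nU\|.$$
Hence $s'$ is good. Since $s\mapsto\Lambda_s$ is uniformly continuous in operator norm on $[0,a]$, the value $s=a$ is good.

*Step 3.* For $k\ge1$, put $X_k=a^{-k}(x_k-x^*)$ and $U_k=\rho a^{-k}(u_k-u^*)$. We have $\sum_jl_j=\sigma$ and $u^*-\bar u=(x_0-x^*)/\sigma$. The recursion therefore becomes $X+\Lambda_aU=f$, where
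$$f_k=\frac{a^{-k}}\sigma\Big(\sum_{j\ge k}l_j\Big)(x_0-x^*),\qquad k\ge1.$$
The Taylor coefficients of $(1-\zeta)^{-\beta}$ decrease, so $\sum_{j\ge k}l_j\le a^{2k}\sigma$. Thus $\|f\|\le w^{-1/2}\|x_0-x^*\|$. By Step 2, the estimate (4.5) applies, and the theorem follows. □

The corresponding result for (2.2) is the following.

**Theorem 4.4.** *Let η be any kernel and let $M$ be maximal η-monotone, with a zero at distance at most $R$ from $x_0$. For every $\rho>0$ and $n\ge20$, a proximal method with $n$ steps equal to ρ returns $(x_n,u_n)\in M$ with*
$$\|u_n\|\le\frac{(1+q)\kappa R}\rho\Big(\frac{6\ln n}n\Big)^{1/q}.$$

**Proof.** Apply Theorem 4.3 with $z=x_0$, $w=6(\ln n)/n<1$ and $\sigma=\rho w^{-\beta}$. By (2.4), $\|x_0-x^*\|=\sigma\|u^*\|\le\kappa R$. Since $(1-w)^{n/2}\le n^{-3}$,
$$\rho\|u_n\|\le\kappa R\,(w^\beta+4qw^{-2}n^{-3})\le(1+q)\kappa Rw^\beta.\qquad\square$$

**Remark 4.1.** For linear kernels, Theorem 4.1 also applies to the set-valued problem of [9] with $g=I$. That problem is $0\in\mathcal Q(x)+M(x)$ with $\mathcal Q(x)=N(T(x),S(x))$. Suppose that the contraction condition of [9] holds at some step σ. It provides $\ell<1/\kappa$ such that, for all $x,x'$ and $e\in\mathcal Q(x)$, some $e'\in\mathcal Q(x')$ satisfies
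$$\|(x'-\sigma e')-(x-\sigma e)\|\le\ell\|x'-x\|.$$
Given $(x,u)\in M$ and $e\in\mathcal Q(x)$, apply Theorem 4.1 with $z=x-\sigma e$ and $5B\le\varepsilon$. By (2.4), the resulting pair $(x',u')$ satisfies $\|x'-x\|\le\kappa(1+\varepsilon)\sigma\|u+e\|$. Hence
$$\|u'+e'\|\le\big(\varepsilon+\kappa\ell(1+\varepsilon)\big)\|u+e\|.$$
For small fixed ε this factor is less than one. So every step $\rho\le\sigma$ can be used, at a cost of $O((\sigma/\rho)^p)$ resolvent calls per contraction. By Theorem 3.1, the exponent $p$ cannot be lowered.

**Remark 4.2.** For linear kernels, prescribed steps and $\dim E=\infty$, the minimax error for (2.1) lies between $\frac12pBr_0$ and $3pBr_0$. The minimax residual for (2.2) is $R(\sum_k\rho_k^p)^{-1/p}$ up to factors depending only on κ. In particular, the steps $\rho_k=1/k$ cannot drive the worst-case residual to zero for any δ < τ. As $\tau/\delta\to1$ we have $p\to1$, in agreement with the rate $1/n$ of [12,13,19].

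**Remark 4.3.** For nonlinear kernels and constant steps, our results place the optimal exponent in $[p,q]$, and we do not determine it exactly. The lower bounds do not cover randomized methods or methods that are given a complete description of the kernel.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, in: Proc. AISTATS, 2020.

[2] H.H. Bauschke, W.M. Moursi, X. Wang, Generalized monotone operators and their averaged resolvents, Math. Program. 189 (2021) 55–74.

[3] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[4] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[5] J.M.M. Brito, F. Lara, J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997, 2026.

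[6] M.S. Brodskii, Triangular and Jordan Representations of Linear Operators, American Mathematical Society, Providence, 1971.

[7] T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547–578.

[8] N.J. Huang, Y.P. Fang, A new class of general variational inclusions involving maximal η-monotone mappings, Publ. Math. Debrecen 62 (2003) 83–98.

[9] N.J. Huang, H.Y. Lan, Y.J. Cho, Sensitivity analysis for nonlinear generalized mixed implicit equilibrium problems with non-monotone set-valued mappings, J. Comput. Appl. Math. 196 (2006) 608–618.

[10] T. Kato, Fractional powers of dissipative operators, J. Math. Soc. Japan 13 (1961) 246–274.

[11] K.R. Kazmi, F.A. Khan, Existence and iterative approximation of solutions of generalized mixed equilibrium problems, Comput. Math. Appl. 56 (2008) 1314–1321.

[12] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021) 57–87.

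[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[14] C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986) 704–719.

[15] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997) 819–830.

[16] A. Moudafi, Mixed equilibrium problems: sensitivity analysis and algorithmic aspect, Comput. Math. Appl. 44 (2002) 1099–1108.

[17] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[18] O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser, Basel, 1993.

[19] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in: Proc. ICML, 2022.

[20] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.
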